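# A Converse to the Continuity Theorem for the Optimal Value Function under the Mangasarian–Fromovitz Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider nonlinear programs with a continuous objective, $C^1$ constraints and a compact abstract constraint set. Call such a program stable if its optimal value is continuous under all continuous perturbations of the functions, of the constraint gradients and, in a specified sense, of the set. The Mangasarian–Fromovitz Constraint Qualification (MFCQ) at one solution implies stability but is not necessary for it. We ask which programs remain stable when they are joined to an arbitrary stable program and the two are perturbed together. We prove that this happens exactly when some solution is a limit of feasible points that are interior to the abstract set and satisfy MFCQ. The largest jump that a stable partner can cause equals the gap between the optimal value and the infimum of the objective over those points. It is attained by a polynomial partner with one feasible point, which depends only on the number of equality constraints.

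## 1. Introduction

Many sufficient conditions are known for the continuity of the optimal value of a program

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\ge 0,\quad h(x)=0,\quad x\in C\subset E^n. \tag{$P$}$$

Evans and Gould [4] treated inequality constraints. Gauvin and Tolle [9] admitted equalities and showed that, given uniform compactness, MFCQ at a single solution suffices for right-hand side perturbations. Fiacco [5] and Gauvin and Dubeau [8] extended this to general perturbations. Fiacco's proof eliminates the equalities and allows the abstract set $C$ to move. Arutyunov, Mordukhovich and Zhukovskiy [1] obtained related results for generalized equations from a covering property.

The known converses concern stronger conclusions. MFCQ at a point characterizes a linear stability estimate (Robinson [13]), and MFCQ at all points of a compact feasible region characterizes its topological stability (Guddat, Jongen and Rückmann [10]). Continuity of the value holds much more widely, as the constraint $x^3=0$ shows. For uniformly small perturbations, Franek and Krčál [6] and Franek, Krčál and Wagner [7] describe the persistence of feasible points and values by an extension problem for maps into spheres.

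Fiacco's argument, however, gives more than continuity. The variables it eliminates can still be eliminated when $P$ is one block of a larger program. A block satisfying his hypothesis can therefore be joined to any stable block, however degenerate, without loss of continuity. This paper asks which other programs share that property. Apart from limiting cases of the same hypothesis, there are none. With the definitions of Section 2, we prove that

$$\max_{Q\text{ stable}}\big(\text{worst jump in the value of }P\oplus Q\big)=\inf\{f(x): x\text{ an MFCQ point of }P\}-\min P .$$

To our knowledge, neither the question nor this formula has appeared before.

Three ideas come from topology. Holsztyński [11] observed that a product of maps can lose a robust solvability property possessed by each factor. The removal of an inessential isolated zero is studied by Simon and Titus [15] and by Coffman and Lebl [3]. The family in Lemma 3.3 is modeled on the homotopy limit over nonzero subspaces in Weiss's orthogonal calculus [17], although no result of that theory is used. The difficulty here is that the zeros of $h$ need not be isolated and the rank of $\nabla h$ may vary arbitrarily along them.

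## 2. Definitions and Preliminary Results

In a *program* $P$, the function $f$ is continuous, $g:E^n\to E^m$ and $h:E^n\to E^p$ are $C^1$, the set $C$ is compact, and the feasible region is nonempty. Either $m$ or $p$ may be zero. An *MFCQ point* is a feasible $x\in\operatorname{int}C$ at which $\nabla h(x)$ has rank $p$ and some vector $\xi$ satisfies $\nabla h(x)\xi=0$ and $\nabla g_i(x)\xi>0$ for all active $i$.

**Definition 2.1.** A *perturbation* of $P$ is a family of problems $P(\varepsilon)$ of the same form, possibly infeasible, with $P(0)=P$. The parameter $\varepsilon$ ranges over a neighborhood of $0$ in some Euclidean space, and we require that:

(i) $f,g,h,\nabla_xg,\nabla_xh$ are continuous in $(x,\varepsilon)$;

(ii) the sets $C(\varepsilon)$ are closed and uniformly bounded, and the map $C(\cdot)$ is closed at $0$;

(iii) each compact subset of $\operatorname{int}C$ lies in $C(\varepsilon)$ for all small $\varepsilon$.

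Condition (iii) is a uniform version of the interiority hypothesis in [5]. Some uniformity is needed, as is seen from the constraint $x=\varepsilon$ with $C(0)=[-1,1]$ and $C(\varepsilon)=[-\varepsilon^2,\varepsilon^2]$ for $\varepsilon\ne0$.

The optimal value $f^*(\varepsilon)$ of $P(\varepsilon)$, taken to be $+\infty$ if the problem is infeasible, is lower semicontinuous at $0$ by compactness.

**Definition 2.2.** Let $\operatorname{val}(P)$ be the optimal value of $P$, and put

$$\operatorname{val}^+(P)=\sup_{\text{perturbations}}\ \limsup_{\varepsilon\to0}f^*(\varepsilon),\qquad \operatorname{val}^M(P)=\inf\{f(x):x\text{ an MFCQ point}\},$$

with $\inf\emptyset=+\infty$. We call $P$ *stable* if $\operatorname{val}^+(P)=\operatorname{val}(P)$, that is, if $f^*$ is continuous at $0$ for every perturbation.

**Definition 2.3.** For programs $P$ and $Q$ in separate variables $x$ and $y$, the *sum* $P\oplus Q$ minimizes the sum of the objectives subject to both sets of constraints. Its abstract set is the product of the two sets.

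Clearly $\operatorname{val}(P\oplus Q)=\operatorname{val}(P)+\operatorname{val}(Q)$. A perturbation of the sum may couple $x$ and $y$.

We use two classical results. Let $D^a$ be the closed unit ball of $E^a$, let $\Sigma$ denote suspension, and let $\pi_i(S^\nu;\ell)$ be the $\ell$-primary component of $\pi_i(S^\nu)$, where $\ell$ is an odd prime.

**Lemma 2.4** (Serre [14]; see also [16, Chapter XIII]).

(i) $\pi_i(S^\nu)$ is finite for $i>2\nu-1$.

(ii) If $\nu\ge4$ is even and $i>2\nu-1$, then $\Sigma:\pi_{i-1}(S^{\nu-1};\ell)\to\pi_i(S^\nu;\ell)$ is injective, with cokernel isomorphic to $\pi_i(S^{2\nu-1};\ell)$.

(iii) If $\nu\ge3$ is odd and $\nu<i<\ell(\nu+1)-3$, then $\Sigma^2:\pi_i(S^\nu;\ell)\to\pi_{i+2}(S^{\nu+2};\ell)$ is bijective.

**Lemma 2.5** (Toda [16, Theorem 13.4]). Let $\nu\ge3$ be odd and $0<s<2\ell(\ell-1)-2$. The group $\pi_{\nu+s}(S^\nu;\ell)$ has order $\ell$ if $s=2i(\ell-1)-1$ for an integer $i$, or if $s=2i(\ell-1)-2$ for an integer $i>\nu/2$. Otherwise it is zero.

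## 3. Removal of Degenerate Zeros by a Test System

We first deal with equations alone. Fix an integer $k\ge2$ and a prime $\ell>2k$, and put

$$a=2k\ell-1,\qquad b=2k+1,\qquad s_0=2k(\ell-1)-2 .$$

Throughout this section, $p\ge1$ and $N:=p(p+1)/2<k$.

**Lemma 3.1.** There is a polynomial map $t:E^a\to E^b$ of the form $t(y_1,y')=(y_1^3,q(y'))$, with $q$ homogeneous of degree $d\ge2$, that vanishes only at $0$ and has the following property. Its restriction $\gamma$ to $S^{a-1}$ has order $\ell$ in $\pi_{a-1}(E^b\setminus0)=\pi_{a-1}(S^{2k})$, and $\Sigma\gamma=0$.

*Proof.* We have $a-2=(2k-1)+s_0$. By Lemma 2.5 there is a class $\alpha\in\pi_{a-2}(S^{2k-1})$ of order $\ell$, and $\Sigma^2\alpha=0$. By Lemma 2.4(ii), $\Sigma\alpha\ne0$.

Since $a-2$ is odd, the composite $S^{a-2}\to \mathbb{RP}^{a-2}\to S^{a-2}$ of the covering and the collapse onto the top cell has degree $\pm2$. Since $\ell$ is odd, $\alpha$ is twice another class. Hence $\alpha$ is represented by an even map. Approximate this map by an even polynomial map, and homogenize with powers of $|y'|^2$ to obtain $q$. Then $\gamma$ represents $\pm\Sigma\alpha$. ∎

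Our test program is

$$\min\ 0\quad\text{s.t.}\quad t(y)=0,\quad y\in D^a. \tag{$T_k$}$$

Because $\gamma$ is not null-homotopic, for each $\rho>0$ every continuous map sufficiently close to $t$ on $\rho D^a$ has a zero there. Thus $T_k$ is stable, with value $0$.

The relation $\Sigma\gamma=0$ will let us remove this zero with the help of one degenerate direction of $h$. To do so consistently as the degenerate directions vary, we introduce the following spaces.

Let $L$ be the Banach space of continuous maps $e:E^p\to E^p\times E^b$ with $e(u)=o(|u|)$ at infinity, normed by $\sup|e(u)|/(1+|u|)$. For a subspace $V\subset E^p$, let $Y(V)$ consist of those $e\in L$ that take values in $V\times E^b$, depend only on the orthogonal projection of $u$ onto $V$, and satisfy

$$(u,0)+e(u)\neq0\quad\text{for all }u .$$

It suffices to check the last condition for $u\in V$. If $V\subset W$, then $Y(V)\subset Y(W)$. Write $Y=Y(E^p)$.

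The space $Y(0)$ consists of the constant maps $(0,w)$ with $w\ne0$, so we regard $\gamma$ as a map into $Y(0)$. The orthogonal group acts continuously on $Y$ by $(Oe)(u)=(O\times I)e(O^{-1}u)$. This action fixes $Y(0)$ pointwise and carries $Y(V)$ onto $Y(OV)$.

**Lemma 3.2.** The map $\gamma$ is null-homotopic in $Y$. For $V\ne0$, the space $Y(V)$ is simply connected, and $\pi_{a+j}(Y,Y(V))$ is finite of order prime to $\ell$ for $0\le j\le N$.

*Proof.* Let $c=\dim V$. A map $\phi:S^i\to Y(V)$ determines a positively homogeneous map $\Phi:V\times E^{i+1}\to V\times E^b$ by

$$\Phi(v,z)=(v,0)+\phi(z)(v)\quad(|z|=1),\qquad \Phi(v,0)=(v,0).$$

The growth condition in $L$ expresses the continuity of $\Phi$ at $z=0$. So maps $\phi$ correspond bijectively to maps from the unit sphere $S^{i+c}$ of $V\times E^{i+1}$ into $(V\times E^b)\setminus0\simeq S^{2k+c}$ that equal $(v,0)$ where $z=0$. The same holds for homotopies.

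Fixing $\phi$ at a base point $z_0$ prescribes $\Phi$ on the $c$-dimensional hemisphere where $z$ is a nonnegative multiple of $z_0$. This hemisphere is a disk and the target is simply connected. By the homotopy extension property, classes relative to the disk are therefore the same as free classes. We obtain a bijection

$$\pi_i(Y(V))\longrightarrow\pi_{i+c}(S^{2k+c}).$$

It commutes with multiplication by integers, which is precomposition with self-maps of $S^i$, so it preserves $\ell$-primary components. Regarding $\phi$ as a map into $Y$ replaces $\Phi$ by its product with the identity of $V^\perp$. Thus the inclusion $Y(V)\subset Y$ corresponds to $\pm\Sigma^{p-c}$. This proves the simple connectivity and, on taking $V=0$, the assertion about $\gamma$.

Now let $c\ge1$ and $a-1\le i\le a+N$. Then $s=i-2k$ satisfies $s_0\le s\le s_0+k$. For $2k<\nu\le2k+p$, the groups $\pi_{\nu+s}(S^\nu)$ are finite, since $s>3k>\nu$. We claim that the suspensions between them are bijective on $\ell$-primary components.

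If $\nu$ is even, then $2k+2\le\nu<3k$. Since $2(\ell-1)\ge4k$, this gives

$$2(k-1)(\ell-1)-1<s-\nu+1<2k(\ell-1)-2 .$$

Lemma 2.5 yields $\pi_{\nu+s}(S^{2\nu-1};\ell)=0$. By Lemma 2.4(ii), suspension from $S^{\nu-1}$ to $S^\nu$ is bijective on these components. If $\nu$ is odd, then

$$s<s_0+2(\ell-1)\le(\ell-1)(\nu+1)-2,$$

so double suspension from $S^\nu$ is bijective on them by Lemma 2.4(iii). The two statements together prove the claim.

Consequently $\pi_i(Y(V))\to\pi_i(Y)$ has finite kernel and cokernel of order prime to $\ell$ for $a-1\le i\le a+N$. The exact sequence of the pair completes the proof. ∎

Let $\mathcal G$ be the compact set of singular symmetric $p\times p$ matrices with eigenvalues in $[0,1]$.

**Lemma 3.3.** There is a continuous map $H:\mathcal G\times D^a\to Y$ such that $H(G,y)=\gamma(y)$ for $|y|=1$, and

$$H(G,y)(u+v)=H(G,y)(u)\quad\text{whenever }Gv=v .$$

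*Proof.* Order the eigenvalues of a symmetric matrix as $\mu_1\le\dots\le\mu_p$, and put $\mu_{p+1}=\infty$. The open sets

$$U_c=\{G:\mu_c<\min(1,\mu_{c+1})\},\qquad 1\le c\le p,$$

cover $\mathcal G$. On $U_c$, the span $V_c(G)$ of the first $c$ eigenvectors depends continuously on $G$ and is orthogonal to $\ker(G-I)$.

Triangulate the $N$-dimensional space of symmetric matrices. Let $K$ be the finite complex formed by the simplices that meet $\mathcal G$ and their faces. If the mesh is small, the closed star of each vertex $w$ of $K$ lies in some $U_{c(w)}$. For a simplex $\sigma$, let $c(\sigma)$ be the largest $c(w)$ among its vertices, and write $V_\sigma=V_{c(\sigma)}$. Then $\sigma\subset U_{c(\sigma)}$, and $V_{\sigma'}(G)\subset V_\sigma(G)$ when $G$ lies in a face $\sigma'$ of $\sigma$.

For $j=-1,0,\dots,N$ we construct $H:K\times D^a\to Y$ with two properties:

(a) on $K\times S^{a-1}$, it is a map $S^{a-1}\to Y(0)$, independent of $G$ and homotopic to $\gamma$ in $Y(0)$;

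(b) $H(G,y)\in Y(V_\sigma(G))$ whenever $G\in\sigma$ and $\dim\sigma\le j$.

For $j=-1$, take a null-homotopy of $\gamma$ in $Y$. Suppose $H$ has been constructed for $j-1$. By Lemma 3.2 there is an integer $M\equiv1\pmod\ell$ divisible by the orders of all the groups $\pi_{a+j}(Y,Y(E^c))$, $1\le c\le p$. Precompose $H$, in the variable $y$, with a self-map of $(D^a,S^{a-1})$ of degree $M$. This preserves (b) for $j-1$. It preserves (a) because $\gamma$ has order $\ell$.

Let $\sigma$ be a $j$-simplex and $c=c(\sigma)$. Since $\sigma$ is contractible, there are orthogonal matrices $O(G)$, continuous on $\sigma$, with $O(G)V_\sigma(G)=E^c$. The map $O(G)H(G,y)$ sends the $(a+j)$-ball $\sigma\times D^a$ into $Y$ and its boundary into $Y(E^c)$. Both spaces are simply connected, so it defines an element of $\pi_{a+j}(Y,Y(E^c))$. The precomposition has multiplied this element by $M$, so it is now zero. Hence the map can be deformed into $Y(E^c)$ with its boundary values fixed.

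Undo the action of $O(G)$, and carry out this deformation for every $j$-simplex. Extend it to $K\times D^a$ by the homotopy extension property, keeping $K\times S^{a-1}$ fixed. This completes the induction.

Finally, insert the homotopy of (a) in a collar of $S^{a-1}$, so that the boundary map becomes $\gamma$ itself. The invariance in $u$ follows from (b). ∎

**Theorem 3.4.** Let $h:E^n\to E^p$ be $C^1$ and let $X\subset E^n$ be compact. Suppose that $\nabla h$ has rank less than $p$ at every zero of $h$ in $X$. Then there are $C^1$ maps $\Delta:E^n\times E^a\to E^p\times E^b$, with $\sup(|\Delta|+\|\nabla\Delta\|)$ arbitrarily small, such that

$$(h(x),t(y))+\Delta(x,y)\ne0\quad\text{for all }x\in X,\ y\in E^a .$$

*Proof.* We may assume that $Z=X\cap h^{-1}(0)$ is nonempty. Let $\kappa=\max_Z\|\nabla h\|$, and fix $\tau\in(0,1)$.

*Smoothing.* Put $e(G,u,y)=H(G,y)(u)-(0,t(y))$ for $|y|\le1$, and $e=0$ for $|y|\ge1$. This map is continuous, and $(u,t(y))+e$ never vanishes. The image of $H$ is compact in $L$, so there is $\rho\ge1$ with $|e|\le\tau\rho$ whenever $|u|\le4\rho$.

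Mollify $e$ in $(u,y)$ with a kernel of radius at most $1$. Choose the radius so small that the nonvanishing persists on $\mathcal G\times\rho D^p\times2D^a$. Then multiply by a smooth cutoff in $u$ that equals $1$ on $\rho D^p$, vanishes outside $3\rho D^p$, and has gradient at most $1/\rho$.

The resulting map $\tilde e$ satisfies $|\tilde e|\le\tau\rho$ and vanishes for $|y|\ge2$. Its first derivatives in $(u,y)$ are bounded by some $\Lambda>0$. Mollification preserves the invariance in Lemma 3.3, so

$$|\nabla_u\tilde e(G,u,y)\,v|\le\tau|v|\quad\text{if }Gv=v. \tag{1}$$

There is also $\omega>0$ such that

$$(u,t(y))+\sum_i\lambda_i\tilde e(G_i,u,y)\ne0 \tag{2}$$

for all $(u,y)$ and all convex weights $\lambda_i$, provided the $G_i\in\mathcal G$ are pairwise within $\omega$. On $\rho D^p\times2D^a$ this follows from uniform continuity. Elsewhere either $|u|>\rho>|\tilde e|$, or $\tilde e=0$ and $t(y)\ne0$.

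*Matching with $h$.* Put $\delta=\tau/\Lambda$. For $z\in Z$, let $G(z)$ be obtained from $\delta^{-2}\nabla h(z)\nabla h(z)^T$ by replacing each eigenvalue $\mu$ by $\min(\mu,1)$. By the rank hypothesis, this defines a continuous map $Z\to\mathcal G$.

For a unit vector $\xi$, the component of $\nabla h(z)\xi$ in $\ker(G(z)-I)$ has norm at most $\kappa$. The orthogonal component has norm at most $\delta$. Hence (1) gives

$$\|\nabla_u\tilde e(G(z),u,y)\,\nabla h(z)\|\le\tau\kappa+\tau. \tag{3}$$

Cover $Z$ by finitely many open balls $B_i$ with centers $z_i\in Z$. Take them so small that $\|\nabla h-\nabla h(z_i)\|\le\delta$ on $B_i$, and $\|G(z_i)-G(z_j)\|\le\omega$ whenever $B_i$ meets $B_j$. Choose smooth $\lambda_i\ge0$ supported in $B_i$, with $\sum\lambda_i\le1$ everywhere and $\sum\lambda_i=1$ on an open set $U\supset Z$.

*Rescaling.* For $0<r\le1$, put $y_r=(r^{-1/3}y_1,r^{-1/d}y')$, so that $t(y)=r\,t(y_r)$. Define

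$$\Delta(x,y)=r\sum_i\lambda_i(x)\,\tilde e\big(G(z_i),\,h(x)/r,\,y_r\big).$$

For $x\in U$, the required nonvanishing is (2) multiplied by $r$. On $X\setminus U$, the function $|h|$ has a positive lower bound while $|\Delta|\le r\tau\rho$, so the nonvanishing holds there for small $r$. Finally, by (3) and the choice of the balls,

$$\|\nabla_x\Delta\|\le\tau(\kappa+2)+O(r),\qquad\|\nabla_y\Delta\|\le\Lambda r^{1/2}.$$

Choose first $\tau$ and then $r$ small. ∎

## 4. Continuity of the Optimal Value of a Sum

We now return to programs with inequalities and an abstract set. The first estimate is Fiacco's elimination of variables, carried out with the second block as a parameter.

**Theorem 4.1.** For all programs $P$ and $Q$,

$$\operatorname{val}^+(P\oplus Q)\le\operatorname{val}^M(P)+\operatorname{val}^+(Q).$$

*Proof.* Let $\bar x$ be an MFCQ point of $P$; if there is none, the bound is trivial. Move along a curve in $h^{-1}(0)$ tangent to the MFCQ vector. At the cost of an arbitrarily small change in $f(\bar x)$, we may thus assume that $g(\bar x)>0$. Split $x=(x_D,x_I)$ so that $\nabla_{x_D}h(\bar x)$ is nonsingular.

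Take a perturbation of $P\oplus Q$, with objective $F$, constraint blocks $g_P,h_P,g_Q,h_Q$ and set $\mathcal C(\varepsilon)$. Let $B$ be a closed ball containing the abstract set $C_Q$ of $Q$ in its interior. Since $h_P(x,y,0)=h(x)$, the implicit function theorem applies uniformly for $y\in B$. For small $\varepsilon$ it gives $x(y,\varepsilon)$ with

$$x_I=\bar x_I,\qquad h_P(x(y,\varepsilon),y,\varepsilon)=0,\qquad x(y,0)=\bar x .$$

Both $x$ and $\nabla_yx$ are jointly continuous. Multiplying $x-\bar x$ by a cutoff in $y$ that equals $1$ on $C_Q$, we may regard $x(y,\varepsilon)$ as defined for all $y$.

Substitute $x(y,\varepsilon)$ into $F-f(\bar x)$, $g_Q$ and $h_Q$, and use the set

$$C_Q(\varepsilon)=\{y\in C_Q:(x(y,\varepsilon),y)\in\mathcal C(\varepsilon)\}.$$

The result is a perturbation of $Q$; condition (iii) holds because $\bar x\in\operatorname{int}C$. For small $\varepsilon$ we have $g_P(x(y,\varepsilon),y,\varepsilon)>0$ on $C_Q$. Each feasible $y$ therefore yields a feasible point of the perturbed sum. Hence $\operatorname{val}^+(P\oplus Q)\le f(\bar x)+\operatorname{val}^+(Q)$. Take the infimum over $\bar x$. ∎

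Our principal result is that this estimate is attained for every $P$.

**Theorem 4.2.** Let $P$ be a program with $p$ equality constraints, and let $k\ge2$ satisfy $k>p(p+1)/2$. Then $\operatorname{val}^+(P\oplus T_k)=\operatorname{val}^M(P)$. Consequently,

$$\max_{Q\text{ stable}}\big[\operatorname{val}^+(P\oplus Q)-\operatorname{val}(P\oplus Q)\big]=\operatorname{val}^M(P)-\operatorname{val}(P).$$

*Proof.* Since $T_k$ is stable with value $0$, Theorem 4.1 gives the upper bounds. For the lower bound, choose real numbers $\beta_j<\operatorname{val}^M(P)$ tending to $\operatorname{val}^M(P)$. For scalar $\varepsilon$, put

$$C(\varepsilon)=\{x\in C:\operatorname{dist}(x,E^n\setminus C)\ge|\varepsilon|\},$$

and let

$$X_j=\{x\in C(1/j):\ g_i(x)\ge1/j\text{ for all }i,\ \ f(x)\le\beta_j\}.$$

A zero of $h$ in $X_j$ is feasible, lies in $\operatorname{int}C$, and has no active inequality. It is not an MFCQ point, because $\beta_j<\operatorname{val}^M(P)$. Hence $\nabla h$ has rank less than $p$ there. Theorem 3.4 provides arbitrarily $C^1$-small maps $\Delta_j$ such that $(h,t)+\Delta_j$ has no zero in $X_j\times E^a$. If $p=0$, then $X_j$ is empty and we take $\Delta_j=0$.

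Choose smooth functions $\zeta_j$ with disjoint compact supports in $(0,2)$ and $\zeta_j(1/j)=1$. Take the $\Delta_j$ so small that

$$\Delta(x,y,\varepsilon)=\sum_j\zeta_j(\varepsilon)\Delta_j(x,y)$$

converges in the $C^1$ norm in all variables. Then

$$\min f(x)\quad\text{s.t.}\quad g_i(x)\ge\varepsilon,\quad(h(x),t(y))+\Delta(x,y,\varepsilon)=0,\quad(x,y)\in C(\varepsilon)\times D^a$$

is a perturbation of $P\oplus T_k$. At $\varepsilon=1/j$, every feasible point has $f(x)>\beta_j$. Thus $\limsup_{\varepsilon\to0}f^*(\varepsilon)\ge\operatorname{val}^M(P)$. ∎

**Corollary 4.3.** For $P$ and $k$ as in Theorem 4.2, the following are equivalent.

(i) Some solution of $P$ is a limit of MFCQ points.

(ii) $P\oplus Q$ is stable for every stable program $Q$.

(iii) $P\oplus T_k$ is stable.

(iv) For every perturbation of $P$ and every $\eta>0$, there is a continuous function $x(\varepsilon)$, defined near $0$ and feasible for $P(\varepsilon)$, with $f(x(0))<\operatorname{val}(P)+\eta$.

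*Proof.* By compactness, (i) says that $\operatorname{val}^M(P)=\operatorname{val}(P)$. So (i), (ii) and (iii) are equivalent by Theorem 4.2. The elimination in the proof of Theorem 4.1, with no variable $y$, shows that (i) implies (iv).

Assume (iv), and take a perturbation of $P\oplus T_k$. Its objective, the constraints of its first block and the sections of its abstract set form a perturbation of $P$ with parameter $(y,\varepsilon)$. Let $x(y,\varepsilon)$ be given by (iv). Choose $\rho>0$ so that, for $y\in\rho D^a$ and small $\varepsilon$, it is defined and has objective value below $\operatorname{val}(P)+\eta$.

After substitution of $x(y,\varepsilon)$, the remaining constraint map tends to $t$ uniformly on $\rho D^a$. It therefore has a zero for small $\varepsilon$. As $\eta$ is arbitrary, (iii) follows. ∎

## 5. An Example, a Limitation, and Further Remarks

The jump in Theorem 4.2 can be finite. The program $\min x$ s.t. $x^3(x-1)=0$, $|x|\le2$, is stable with value $0$, because the constraint changes sign at $0$. Its only MFCQ point is $1$, so the value of its sum with $T_2$ can jump from $0$ to $1$.

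The instability of a sum can also be seen with quadratic constraints. Use complex variables of modulus at most $2$ and zero objectives, and let

$$P:\ z^2=0,\qquad\qquad Q:\ |w|^2-1=0,\quad v-w\bar v=0 .$$

The program $P$ is stable because $z^2$ has winding number $2$. For $Q$, let $h_1$ and $h_2$ be the perturbed constraints, and put $w=\rho e^{2i\vartheta}$ and $v=i\sigma e^{i\vartheta}$ with $\rho,\sigma$ real. At $\varepsilon=0$, the equations $h_1=0$ and $\operatorname{Im}(e^{-i\vartheta}h_2)=0$ read $\rho^2=1$ and $\sigma(1+\rho)=0$. For small $\varepsilon$ they therefore have a unique solution $(\rho,\sigma)$ near $(1,0)$, continuous in $\vartheta$.

By uniqueness, $(w,v)$ has period $\pi$ in $\vartheta$. So $\operatorname{Re}(e^{-i\vartheta}h_2)$ takes opposite values at $0$ and $\pi$, and it vanishes somewhere. Thus $Q$ is stable.

Nevertheless, the perturbed sum

$$z^2=\varepsilon w,\qquad|w|^2=1,\qquad v-w\bar v=\varepsilon z$$

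is infeasible for every $\varepsilon>0$. The first two equations give $|z|^2=\varepsilon$ and $\bar zw=z$. Multiplying the third by $\bar z$ then gives $\bar zv-z\bar v=\varepsilon^2$, whose left side is purely imaginary.

Our test program grows with the number of equalities. For tests of this kind, some dependence on that number is unavoidable.

**Proposition 5.1.** Let $t:E^a\to E^b$, with $a$ and $b\ge3$ now arbitrary, be a $C^1$ map that vanishes only at $0$ and whose restriction $\gamma$ to $S^{a-1}$ is not null-homotopic in $E^b\setminus0$. Let $T$ be the program $\min0$ s.t. $t(y)=0$, $y\in D^a$. Then there is a program $P$ without MFCQ points such that $P\oplus T$ is stable.

*Proof.* Choose a prime $\ell$ such that $\gamma$ remains nonzero in $\pi_{a-1}(S^{b-1})\otimes\mathbb Z_\ell$, where $\mathbb Z_\ell$ denotes the $\ell$-adic integers. The group $\Gamma$ of $\ell$th roots of unity acts on the unit sphere $X$ of $\mathbb C\times E^b$, with fixed set $S^{b-1}$.

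We use the generalized Sullivan conjecture, proved in [2] and [12]. For a finite $\Gamma$-complex $X$, it states that $(X^\Gamma)^\wedge_\ell\to\operatorname{Map}_\Gamma(S^\infty,X^\wedge_\ell)$ is a weak equivalence. Here $\Gamma$ acts freely on $S^\infty=\bigcup_rS^{2r-1}$, and the superscript $\wedge$ denotes $\ell$-completion.

The groups $\pi_a\operatorname{Map}_\Gamma(S^{2r-1},X^\wedge_\ell)$ are finitely generated $\mathbb Z_\ell$-modules, so their $\lim^1$ vanishes. Hence $\gamma$ is essential in $\operatorname{Map}_\Gamma(S^{2r-1},X)$ for some $r$. It follows that every continuous equivariant map $S^{2r-1}\times\frac12D^a\to\mathbb C\times E^b$ sufficiently close to $(0,t(y))$ has a zero.

The variables of $P$ are a Hermitian $r\times r$ matrix $A$ and a vector $v\in\mathbb C^r$. Let $C_1$ be a small compact neighborhood of $\{zz^*:|z|=1\}$. Let $\Pi(A)$ be the projector onto the leading eigenline of $A$ near $C_1$, extended smoothly elsewhere. Define $P$ by

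$$\min0\quad\text{s.t.}\quad h(A,v):=(I-\Pi(A))v=0,\quad A\in C_1,\quad|v|\le1 .$$

Differentiating $\Pi h=0$ at a feasible point gives $\Pi\nabla h=0$, so $P$ has no MFCQ point.

Let $h_P,h_T$ be the constraints of a perturbation of $P\oplus T$. Take $A=zz^*$, $|y|\le\frac12$ and $\varepsilon$ small. The map $v\mapsto v-(I-A)h_P$ is a contraction of the ball of radius $\frac12$ in $\ker A$. Its fixed point is continuous in $(A,y)$, and at that point $h_P\in\mathbb Cz$.

The resulting map $(z,y)\mapsto(h_P^*z,h_T)$ is equivariant and tends uniformly to $(0,t(y))$. It therefore has a zero, which gives a feasible point. Since the perturbed objective tends to $0$ uniformly on bounded sets, $P\oplus T$ is stable. ∎

When $C$ is convex with an interior point $x_0$, the jump in Theorem 4.2 can be produced without moving $C$. In the proof, define $X_j$ with $(1-1/j)C+x_0/j$ in place of $C(1/j)$. Then keep $C$ fixed and evaluate all the functions at $x+\varepsilon(x_0-x)$.

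Fiacco [5] closes by asking for qualifications that are compatible with MFCQ. Corollary 4.3 limits how far such conditions can go. If a condition on one block is to guarantee continuity whatever stable block is adjoined, under the perturbations of Definition 2.1, it must imply condition (i).

The perturbations in Theorem 3.4 are small only together with their first derivatives. We do not know whether Theorem 4.2 remains true for smooth programs when the second derivatives must also converge.
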